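# Deep local minima and long descents in the antichain model of the preemptive RCPSP

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the limits of the neighbourhood search of Damay, Quilliot and Sanlaville for the preemptive RCPSP, whose moves are the Simplex pivotings that lead from one schedule to another. The depth of local minima is examined first. Two basic schedules of makespans $Z$ and $Z'$ are always linked by polynomially many pivotings without exceeding the makespan $Z+Z'$. This bound is asymptotically tight when the number of resources is unrestricted. The length of descents is examined next. There are projects with $n$ activities, one resource and polynomially bounded integer data in which the descent from a suitable initial basis takes $2^{\Omega(n)}$ pivotings under every pivoting rule. With the same restrictions on the project, it is PSPACE-complete to decide whether some descent leads from a given basis to an optimal schedule.

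**Keywords:** Scheduling, Preemption, Linear Programming, Local Search, Lower Bounds.

## 1 Introduction

The subject of this paper is the preemptive Resource Constrained Project Scheduling Problem (RCPSP). Activities linked by precedence constraints share renewable resources, may be interrupted at any time, and must all be completed as early as possible.

Mingozzi et al. [11] relaxed the problem into a linear program with one variable for each set of activities that can run together, called a valid antichain. Damay, Quilliot and Sanlaville [3] characterized the solutions of this program that are schedules, and proved in their Connexity Theorem that the basic ones are connected by Simplex pivotings. They derived a descent algorithm, which accepts an improving pivoting only if it passes a feasibility test. It gives very good results on preemptive benchmarks, which they attribute to the mildness of the test in that case. Fouilhoux et al. [5] later used antichains in exact algorithms. We know of no published bound on the depth of the local minima of this search, or on the length of its descents.

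We first show that a local minimum can always be left by raising the makespan by at most the optimal makespan. With arbitrarily many resources, no smaller fraction of the optimum suffices, and such local minima can be $\Omega(n)$ times longer than the optimum. The upper bound is analogous to the factor 2 for reconfiguring set covers, obtained by Ito et al. [9] by passing through the union of two covers and shown hard to improve by Hirahara and Ohsaka [8]. Here the union of two solutions is in general neither a basis nor a schedule.

We then show that, with a single resource, the preemptive test can leave exactly one improving pivoting at each of exponentially many steps. It also makes reaching the optimum by a descent PSPACE-complete to decide. For the ordinary Simplex method, the example of Klee and Minty [10] and the PSPACE-completeness results of [1], [4] concern particular pivoting rules. Lower bounds for all rules are known for combinatorial neighbourhoods: see Schäffer and Yannakakis [12], and recently Heimann, Hoang and Hougardy [7]. We borrow the deformed cube of [10], and the usual recursion in which each layer forces two traversals of the previous one (see [7]). The main new step is to reproduce the descents of such programs in a one-resource project, so that none of the other antichains offers a shortcut.

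Section 2 recalls the model and bounds the depth of its local minima. Section 3 builds the long descents. Some open questions follow, and the appendix proves the upper bound.

## 2 Local minima of the antichain model

### 2.1 Notations and definitions

A project has a set $V$ of $n$ activities, processing times $p_i>0$, a transitive precedence relation $E$, and resources. A *valid antichain* is a non-empty set of pairwise unrelated activities whose total requirement respects every capacity. Singletons are assumed valid. We write $a\prec b$ if some activity of $a$ precedes some activity of $b$. A family of valid antichains is *candidate* if $\prec$ has no oriented cycle on it.

Let $A$ be the incidence matrix between activities and valid antichains. With slack variables, the program of [11], [3] is

$$(\mathcal P):\quad \min Z=\mathbf 1\cdot z,\qquad Az-s=p,\qquad z,s\ge 0 .$$

An antichain $a$ is *active* if $z_a>0$. By [3], a solution represents a preemptive schedule, of makespan $Z$, exactly when its active antichains form a candidate family. Moreover, the optimal makespan $OPT$ is attained by a basic solution.

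A feasible basis is *admissible* if its antichains form a candidate family. This is the property checked by the incremental test of [3]. Every basic schedule has an admissible basis, obtained by completing its support with slack columns. We use the following terms.

- A *pivoting* exchanges one column between two feasible bases.
- A *path* is a sequence of admissible bases linked by pivotings. Its *height* is the largest makespan $Z(B)$ of its bases $B$.
- A *descent* is a path in which every entering column has negative reduced cost. A *local minimum* is an admissible basis from which no such step exists.
- The *depth* of a non-optimal local minimum $B$ is the least $d$ such that a path of height at most $Z(B)+d$ leads from $B$ to a smaller makespan (compare Hajek [6]).

These conventions on degenerate bases matter only in Theorem 2.1 and Theorem 3.5 ii). The other lower bounds involve non-degenerate bases only.

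### 2.2 Connexity under a makespan bound

The proof of connexity in [3] passes through the schedule that runs the activities one at a time, whose makespan can be $n\cdot OPT$. The next theorem, proved in the appendix, avoids this detour.

**Theorem 2.1 (Bounded Connexity Theorem)** *In a preemptive project, any two admissible bases $B$ and $B'$ are linked by a path of $O(n^5)$ pivotings and of height at most $Z(B)+Z(B')$. In particular, every non-optimal local minimum has depth at most $OPT$.*

### 2.3 A matching lower bound

Let $h\ge 12$ and $g\ge h+7$ be integers. The *grid project* has the $n=gh$ activities $(i,j)$, with $1\le i\le g$ and $1\le j\le h$. For $i<i'$:

- if $j<j'$, then $(i,j)$ precedes $(i',j')$;
- if $j>j'$, then $(i,j)$ and $(i',j')$ each require one unit of a resource of capacity 1, private to this pair.

Two activities can thus run together only if they share a coordinate. The valid antichains are the non-empty subsets of the $g$ *horizontal lines* ($i$ fixed) and of the $h$ *vertical lines* ($j$ fixed). Singletons are counted as horizontal only.

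We choose a rational vector $p\in[1,1+1/g]^V$ outside the finitely many hyperplanes spanned by columns of $\mathcal P$. Every basis is then non-degenerate.

The $g$ horizontal lines, with the slack columns of all activities but the longest of each line, form an admissible basis $B_0$ with $Z(B_0)\le g+1$. In the same way, the vertical lines give $OPT\le h+1$.

For a solution $z$ of $\mathcal P$, let $\alpha_i$ be the total duration of the horizontal antichains in line $i$. Let $\beta_j$ be that of the vertical antichains in line $j$. We define the *deficits* and their sums by

$$x_i=\max(0,1-\alpha_i),\quad y_j=\max(0,1-\beta_j),\quad X=\sum_i x_i,\quad Y=\sum_j y_j .$$

They depend continuously on $z$, and

$$Z\ge g-X,\qquad Z\ge g+h-X-Y. \tag{1}$$

The next lemma says that a schedule must pay almost in full for one of the two directions.

**Lemma 2.2 (Crossing Lemma)** *If the active antichains of a solution $z$, except possibly one, form a candidate family, then $\min(X,Y)\le 5$.*

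**Proof.** Discard the lines of zero deficit, and the line in which the exceptional antichain is counted. The remaining deficits have sums $X'\ge X-1$ and $Y'\ge Y-1$. We consider only the activities whose two lines remain. Call *ends* of an antichain its first and last elements along its line.

Suppose that $(i,j)$ belongs to an active horizontal antichain $a$ and to an active vertical antichain $b$, and is an end of neither. Then $a$ contains $(i,j^-)$ and $(i,j^+)$, and $b$ contains $(i^-,j)$ and $(i^+,j)$, with $j^-<j<j^+$ and $i^-<i<i^+$. Now $(i,j^-)$ precedes $(i^+,j)$, and $(i^-,j)$ precedes $(i,j^+)$. Hence $a\prec b\prec a$. This is impossible, since neither $a$ nor $b$ is exceptional.

We can therefore split the activities into two types. One of type 1 is an end of every active horizontal antichain containing it. One of type 2 is an end of every active vertical antichain containing it.

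Activity $(i,j)$ spends time at least $1-\beta_j=y_j$ in horizontal antichains, and an antichain has at most two ends. So, for fixed $i$, the sum of $y_j$ over the activities $(i,j)$ of type 1 is at most $2\alpha_i\le 2$. Likewise, for fixed $j$, the sum of $x_i$ over those of type 2 is at most 2. Summing $x_iy_j$ over both types gives

$$X'Y'\le 2X'+2Y'.$$

Thus $\min(X',Y')\le 4$. ■

**Theorem 2.3 (Depth Theorem)** *The grid project has a non-optimal local minimum $B$ with $g-5\le Z(B)\le g+1$, such that every path from $B$ to a smaller makespan has height at least $g+h-10$. The depth of $B$ is at least $\left(1-\frac{12}{h+1}\right)OPT$.*

**Proof.** We have $Z(B_0)<g+h-10$. Consider a path from $B_0$ of height less than $g+h-10$, and join its consecutive solutions by segments. A point of a segment uses one admissible basis and one more column, so the Crossing Lemma applies to it. By (1) it also satisfies $X+Y>10$. Hence $X\ne Y$ at every point.

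At $B_0$ we have $X=0<Y$. By continuity, $X<Y$ throughout. Therefore $X\le 5$, and $Z\ge g-5>OPT$ along the whole path.

Let $B$ have least makespan among the bases reached by such paths. An improving pivoting from $B$ would extend one of these paths, so $B$ is a local minimum. For the same reason, no path of height less than $g+h-10$ leads from $B$ to a smaller makespan. The depth of $B$ is thus at least $h-11$, while $OPT\le h+1$. ■

The supremum of the ratio between depth and $OPT$ is consequently exactly 1. For $g=h+7$, a search that leaves $B$ for a better schedule must first multiply the makespan by $2-O(n^{-1/2})$, whereas a factor 2 always suffices.

For fixed $h$, we get $Z(B)=\Omega(n)\cdot OPT$, and this order is the worst possible. Indeed, by linear independence, each antichain of a feasible basis contains an activity whose slack column is not basic. So every feasible basis has $Z\le\sum_i p_i\le n\cdot OPT$.

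**Remark** The horizontal and vertical schedules interrupt no activity, and forbidding preemption only removes admissible bases. Theorem 2.3 therefore holds, with the same proof, whichever activities are declared non-preemptive.

## 3 Building of long descents

### 3.1 Linear programs with conflicts

A *program with conflicts* $(\mathcal Q,H)$ consists of a linear program

$$(\mathcal Q):\quad \min c\cdot x,\qquad Mx=b,\qquad x\ge0$$

and a simple graph $H$ on its variables. The data are integers, and $M$ has $\mu$ independent rows and $\nu$ columns. A feasible basis is *admissible* if it contains no edge of $H$. Descents are defined as before.

**Definition 1 (regular program)** *Let $U$ be a positive integer. The program is $U$-regular if:*

*i) it is feasible and all its feasible bases are non-degenerate;*

*ii) in each column of $M$, the absolute values of the entries sum to at most 4;*

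*iii) $|c_j|\le U$ for all $j$, every feasible $x$ has all $x_j<U$, and the dual vector $\pi$ of every feasible basis has all $|\pi_i|\le U$.*

**Lemma 3.1 (Normalization Lemma)** *A $U$-regular program can be rewritten, by adding variables that are positive at every feasible point and shifting the objective by a constant, as a program $\mathcal Q'$ with $\nu'=9\nu$ variables and $\mu'\le\nu'$ independent rows, such that:*

*i) the matrix is 0/1, with one to four ones in each column;*

*ii) the costs are integers in $[0,5U]$, feasible values are less than $2U$, and the dual values of feasible bases lie in $[-2U,2U]$;*

*iii) each original variable occurs in a row, called its private row, that contains no other original variable.*

**Proof.** For each $j$ and each $e\in\{1,2,3,4\}$, add two variables of cost zero and the two rows

$$x_j+x^-_{je}=U,\qquad x^-_{je}+x^+_{je}=2U.$$

Then $x^\pm_{je}=U\pm x_j$ lies strictly between $0$ and $2U$. In the old rows, write $M_{ij}x_j$ as a sum of $|M_{ij}|$ terms $\pm x_j$. Give distinct indices $e$ to the at most four occurrences of $x_j$, and replace each $\pm x_j$ by $x^\pm_{je}-U$. This yields i) and iii).

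The feasible bases are the old ones together with all new variables. In their dual vectors, each old row keeps its value $\pi_i$. The two rows of index $(j,e)$ receive $(\pi_i,-\pi_i)$ if $x^+_{je}$ is used in the old row $i$, $(-\pi_i,0)$ if $x^-_{je}$ is used there, and $(0,0)$ otherwise.

Finally, add to the objective $U$ times the left-hand side of every row. The costs now lie in $[0,5U]$, and each dual value increases by $U$. ■

We identify the feasible bases of $\mathcal Q$ and $\mathcal Q'$. The new variables have no conflicts.

### 3.2 Simulation by a one-resource project

**Theorem 3.2 (Simulation Theorem)** *From a $U$-regular program $(\mathcal Q,H)$ one can build, in time polynomial in $\nu U$, a project with one resource, no chain of three activities, $\Theta(\nu+\log U)$ activities, and positive integer data bounded by a polynomial in $\nu U$. Each variable $x_j$ corresponds to a valid antichain $a_j$. Each feasible basis $B$ of $\mathcal Q$ corresponds to a non-degenerate feasible basis $\hat B$ of $\mathcal P$, which contains $a_j$ exactly when $j\in B$. Moreover:*

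*i) $Z(\hat B)$ is a strictly increasing affine function of the value of $B$.*

*ii) If $\{j,k\}\in H$, then $a_j\prec a_k\prec a_j$. The basis $\hat B$ is admissible if and only if $B$ is.*

*iii) At $\hat B$, the reduced cost of $a_j$ has the same sign as that of $x_j$ at $B$, and no other column has negative reduced cost. If entering $x_j$ leads from $B$ to $B'$, then entering $a_j$ leads from $\hat B$ to $\hat B'$ and to no other basis.*

*iv) If a solution $z$ of $\mathcal P$ has value at most $Z(\hat B)$ for some $B$, then the numbers $x_j=z_{a_j}$ satisfy each equation of $\mathcal Q$ with an error at most $1/4$.*

**Proof.** We work with $\mathcal Q'$, whose data are again denoted by $b$ and $c$. Let $M_j\subseteq\{1,\dots,\mu'\}$ be the support of its column $j$. Set $D=2U\nu'$ and $K=10D^2$. Every row contains a basic, hence positive, variable, so $1\le b_i\le D$.

*The project.* Let $N=4\mu'^4+1$ and

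$$w_i=N^4+i^4N^3+i^3N^2+i^2N+i\qquad(1\le i\le\mu').$$

Write $w(S)=\sum_{i\in S}w_i$. If $|S|\le4$, the digits of $w(S)$ in base $N$ are $|S|$ and the first four power sums of $S$. They determine $S$ by Newton's identities. If $|S|\ge5$, then $w(S)\ge5N^4>w(M_j)$. Thus

$$w(S)=w(M_j)\ \Longrightarrow\ S=M_j. \tag{2}$$

The capacity $R=2^L$ is the least power of two above $2K(1+\sum_iw_i)$. The activities are listed in Table 1.

Table 1: the activities of the project

| activity | one for each | requirement $r$ | processing time |
|---|---|---|---|
| token $\tau_i$ | row $i$ | $Kw_i$ | $b_i$ |
| carrier $q_j$ | variable $j$ | $R-Kw(M_j)-c_j$ | $2U$ |
| filler $f_l$ | $0\le l<L$ | $2^l$ | $(3l+2)D$ |
| fillers $f'_l$, $f''_l$ | $0\le l<L$ | $2^l$ | $2D$ |

Every filler precedes every token. For each edge $\{j,k\}$ of $H$, the carrier $q_j$ precedes the token of the private row of $k$, and $q_k$ precedes that of $j$. There are no other precedence constraints. The announced size bounds follow from these formulas.

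Let $a_j=\{q_j\}\cup\{\tau_i:i\in M_j\}$. It is an antichain by Lemma 3.1 iii), and its requirement is $r(a_j)=R-c_j$. Let $\Phi$ be the family of the following antichains, each of requirement exactly $R$:

- for each $j$, the carrier $q_j$ with the fillers $f_l$ given by the binary expansion of $R-r(q_j)$;
- for each $l$, the three *sets of level $l$*, each made of two of $f_l,f'_l,f''_l$ together with $f_{l+1},\dots,f_{L-1}$.

We define $\hat B=\Phi\cup\{a_j:j\in B\}$.

*Feasibility of $\hat B$.* Order the activities as tokens, carriers, then fillers by increasing $l$. The matrix of $\hat B$ is block triangular. Its diagonal blocks are the matrix of $B$, an identity matrix, and $L$ incidence matrices of a triangle. So it is non-singular.

Let $x$ be the solution of $B$. Give $a_j$ the duration $x_j$, and give the set of $\Phi$ containing $q_j$ the duration $2U-x_j>0$. These sets process $f_l$ for some time $\theta_l\in[0,D]$. Starting from $\Delta_{-1}=0$, put

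$$\delta_l=-\frac{\Delta_{l-1}+\theta_l}{2},\qquad \Delta_l=\Delta_{l-1}+\delta_l=\frac{\Delta_{l-1}-\theta_l}{2}.$$

By induction, $-D\le\Delta_l\le0$ and $|\delta_l|\le D/2$. Give duration $D+\delta_l$ to the two sets of level $l$ that contain $f_l$, and $D-\delta_l$ to the third. Then $f'_l$ and $f''_l$ each run for time $2D$, and $f_l$ runs for time

$$2(D+\delta_l)+(3lD+\Delta_{l-1})+\theta_l=(3l+2)D.$$

All basic durations are positive, so $\hat B$ is feasible and non-degenerate.

*Proof of i).* Multiplying $Az-s=p$ by $r$ shows that every solution satisfies

$$RZ=r\cdot p+\sum_a\big(R-r(a)\big)z_a+r\cdot s. \tag{3}$$

Hence $RZ(\hat B)=r\cdot p+c\cdot x$.

*Proof of ii).* Only tokens have predecessors, so no arc of $\prec$ enters a set of $\Phi$. No arc leaves $a_j$ when $j$ is a new variable. For original variables, $a_j\prec a_k$ holds exactly when $\{j,k\}\in H$. Both claims follow.

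*Proof of iii).* Call a valid antichain *wasteful* if it contains a token and is none of the $a_j$. We claim that

$$R-r(a)\ge K\quad\text{for every wasteful } a. \tag{4}$$

Such an antichain contains no filler. It contains at most one carrier, since carriers require more than $R/2$. If it contains none, (4) follows from the choice of $R$. Otherwise it consists of some $q_j$ and the tokens of a set $S\neq M_j$, and

$$0\le R-r(a)=K\big(w(M_j)-w(S)\big)+c_j .$$

As $0\le c_j<K$, the integer $w(M_j)-w(S)$ is non-negative. It is non-zero by (2), which proves (4).

Let $\pi$ be the dual vector of $B$ in $\mathcal Q'$, placed on the tokens and extended by zero to the other activities. Then $\sum_i|\pi_i|\le D<K$. The vector $(r+\pi)/R$ sums to 1 on every antichain of $\hat B$, so it is the dual vector of $\hat B$. Its entries are positive, hence so are the reduced costs of the slack columns.

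The reduced cost of an antichain $a$ is $(R-r(a)-\pi(a))/R$. It is non-negative if $a$ contains no token, and positive by (4) if $a$ is wasteful. For $a_j$ it equals $(c_j-\pi(M_j))/R$, which is the reduced cost of $x_j$ divided by $R$.

If entering $x_j$ leads to $B'$, then $\hat B'$ is a feasible basis obtained from $\hat B$ by entering $a_j$. Both are non-degenerate, so the leaving column is unique.

*Proof of iv).* The value of a feasible basis of $\mathcal Q'$ is at most $5UD$. By (3) and (4), the durations of the wasteful antichains and the slacks of the tokens sum to at most

$$\varepsilon=\frac{5UD}{K}=\frac1{36\nu}.$$

So the numbers $z_{a_j}$ satisfy each row of $\mathcal Q'$ within $\varepsilon$. Each $x^\pm_{je}$ is then within $2\varepsilon$ of $U\pm x_j$. An old row contains at most $4\nu$ of these variables, so the error in $\mathcal Q$ is at most $(1+8\nu)\varepsilon\le1/4$. ■

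By ii) and iii), the descents from $\hat B$ are exactly the images of the descents from $B$. Also, if $B$ is admissible and optimal for $\mathcal Q$, then $\hat B$ is optimal for $\mathcal P$, and hence is an optimal schedule.

### 3.3 Tower programs

A *tower* has levels $0,\dots,m$ and a set of *switches*. Each switch $\kappa$ lies on one level. It has a non-empty set of *positions* in $\{-3,\dots,3\}$, with a variable $\lambda_{\kappa u}\ge0$ for each position $u$. Each level $j\ge1$ also has two variables $t_j^+,t_j^-\ge0$.

Let $\ell_j$ stand for the sum of the terms $u\lambda_{\kappa u}$ over the switches of level $j$ and their positions. We use the abbreviations

$$\xi_0=\ell_0,\qquad \xi_j=t_j^+-t_j^-+\ell_j .$$

Let $W$ be a positive integer such that, on each level, the largest absolute positions of the switches sum to at most $W$. The tower program minimizes $-\xi_m$ subject to

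$$\sum_u\lambda_{\kappa u}=1\ \text{ for each }\kappa,\qquad 3t_j^++3t_j^-+\xi_{j-1}=6W\ \text{ for }1\le j\le m.$$

A *group* is either the set of variables of a switch or a pair $\{t_j^+,t_j^-\}$. A *state* chooses one variable in each group, that is, a position for each switch and a sign $\sigma_j=\pm1$ for each level $j\geq1$.

**Lemma 3.3 (Tower Lemma)** *A tower program is $4W$-regular. Its feasible bases are the states, so that a pivoting changes the choice in one group. In each state,*

$$\xi_j=\sigma_j\,\frac{6W-\xi_{j-1}}{3}+\ell_j,\qquad 6W-\xi_{j-1}>0. \tag{5}$$

**Proof.** At a feasible point, $|\ell_j|\le W$. If $|\xi_{j-1}|\le5W$, then $W/3\le t_j^++t_j^-\le 11W/3$, and so $|\xi_j|\le5W$. By induction, all variables are less than $4W$ and every group has a positive variable. There are as many groups as rows, so every feasible basis is a state.

Conversely, the system defined by a state is triangular. Solving it level by level gives positive values and (5).

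The dual values are the derivatives of $-\xi_m$ in this system with respect to the right-hand sides. A unit change in a row of level $j$ changes $\xi_j$ by at most 3, and the change is divided by 3 at each higher level. The dual values therefore lie in $[-3,3]$. The bounds on columns and costs are read from the program. ■

### 3.4 An exponential descent for every pivoting rule

Take $W=2$ and one switch on each level, with positions $u_0\in\{-2,2\}$ and $u_j\in\{-2,-1,0,1,2\}$ for $j\ge1$. The graph $H$ joins the pairs of choices that violate one of the following rules, for $1\le j\le m$:

$$\sigma_ju_j\ge0,\qquad |u_j|=2\Rightarrow u_{j-1}=-2,\qquad u_j=0\Rightarrow u_{j-1}=2.$$

Table 2: the admissible states for $m=1$

| state | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $u_0$ | −2 | −2 | 2 | 2 | 2 | 2 | −2 | −2 |
| $\sigma_1$ | − | − | − | − | + | + | + | + |
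| $u_1$ | −2 | −1 | −1 | 0 | 0 | 1 | 1 | 2 |
| $3\xi_1$ | −20 | −17 | −13 | −10 | 10 | 13 | 17 | 20 |

**Lemma 3.4 (Path Lemma)** *The graph of admissible states and pivotings is a single path $\Pi_m$ on $6\cdot2^m-4$ states, along which $\xi_m$ strictly increases. Its first state $\alpha_m$ is the only admissible one with $u_m=-2$, and its last state $\omega_m$ the only one with $u_m=2$. Among all states, admissible or not, they are the unique minimizer and the unique maximizer of $\xi_m$.*

**Proof.** The case $m=0$ is clear. For $m\ge1$, write a state as (lower levels, $\sigma_m$, $u_m$), and let $\overline\Pi$ denote a path $\Pi$ in reverse order. By the rules and induction, the admissible states are exactly

$$(\alpha_{m-1},-,-2),\ \ (\Pi_{m-1},-,-1),\ \ (\omega_{m-1},-,0),\ \ (\omega_{m-1},+,0),\ \ (\overline\Pi_{m-1},+,1),\ \ (\alpha_{m-1},+,2).$$

There are $2|\Pi_{m-1}|+4$ of them, and consecutive ones differ in one group.

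Conversely, take two states of the list that differ in one group. If the group is on a lower level, they lie in the same copy of $\Pi_{m-1}$, and are consecutive by induction. If they differ in $\sigma_m$, both have $u_m=0$. If they differ in $u_m$, their common lower part is either $\alpha_{m-1}$, with $|u_m|\in\{1,2\}$, or $\omega_{m-1}$, with $|u_m|\in\{0,1\}$. In all cases they are consecutive.

By (5), $\xi_m$ strictly increases with $u_m$ and with $\sigma_m$. As a function of $\xi_{m-1}$, it is strictly increasing when $\sigma_m=-1$ and strictly decreasing when $\sigma_m=+1$. So it increases along the list. Its two extremes are attained only when $u_m=2\sigma_m$ and $\xi_{m-1}$ is minimal, which gives the last claim. ■

**Theorem 3.5 (Long Descent Theorem)** *For each $m\ge1$, there is a preemptive project with $n=\Theta(m)$ activities, one resource, no chain of three activities and integer data polynomial in $n$, and an admissible basis $B_0$, such that:*

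*i) there is exactly one descent from $B_0$ to a local minimum. It has $6\cdot2^m-5$ pivotings, all non-degenerate, and ends at an optimal schedule;*

*ii) no path of height $Z(B_0)$ from $B_0$ to an optimal schedule is shorter, even if it uses non-improving pivotings.*

**Proof.** The program above is 8-regular and has $7m+2$ variables. Apply the Simulation Theorem and take $B_0=\hat\alpha_m$. The Path Lemma gives i).

For ii), let $C$ be an admissible basis with $Z(C)\le Z(B_0)$. By Theorem 3.2 iv), the durations of the $a_j$ in $C$ satisfy the tower equations within $1/4$. The variables of each switch then have their sum in $[3/4,5/4]$, so $|\ell_j|\le5/2$. By induction,

$$|\xi_j|\le\frac{49/4+10}{3}+\frac52<10,$$

and $3(t_j^++t_j^-)\ge47/4-10>0$. Hence each group has a variable whose antichain is active in $C$.

Say that $C$ *carries* a state if it contains the antichains of all the variables of that state. Such a state is admissible by Theorem 3.2 ii). A neighbour of $C$ on the path lacks at most one of these antichains, and contains another one from the same group. So it carries the same state or an adjacent state of $\Pi_m$.

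At $\hat\omega_m$, all reduced costs are non-negative. They are positive for the $a_j$ with $j\notin\omega_m$, since $\omega_m$ is non-degenerate and is the unique optimum. These $a_j$ are thus inactive in every optimal schedule, and the last basis of the path carries $\omega_m$. The basis $B_0$ carries only $\alpha_m$. Following the path backwards, we traverse $\Pi_m$ by at most one edge per pivoting. ■

In contrast, Theorem 2.1 links $B_0$ to the optimum by $O(n^5)$ pivotings once the makespan is allowed to double.

### 3.5 Complexity of reaching an optimal schedule

We use the following theorem of Bonsma and Cereceda [2]. Given a graph and two proper 4-colourings, it is PSPACE-complete to decide whether the first can be turned into the second by recolouring one vertex at a time, all intermediate colourings being proper.

**Theorem 3.6 (Reachability Theorem)** *Given a preemptive project and an admissible basis, it is PSPACE-complete to decide whether some descent from this basis reaches an optimal schedule. This holds even with one resource, no chain of three activities, and integer data written in unary.*

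**Proof.** A basis is described by $O(n^2)$ bits. In polynomial space, one can guess a descent step by step and compute $OPT$ by enumerating bases. Membership follows from Savitch's theorem.

For hardness, take a graph with $v\ge1$ vertices and two proper colourings. Build a tower with $m=2v$ and $W=3v$. It has one switch of level 0 for each vertex, and no other switch. The positions $0,1,2,3$ of a switch stand for the four colours, numbered separately at each vertex so that 0 is its target colour. The graph $H$ forbids equal colours on adjacent vertices. An admissible state is thus a proper colouring together with an arbitrary word of $m$ signs.

List the $2^m$ words in Gray code order. The list $\Gamma_0$ contains the empty word, and $\Gamma_j$ is $(\Gamma_{j-1},-)$ followed by $(\overline\Gamma_{j-1},+)$. Consecutive words differ in one sign. Induction on (5) gives two facts.

- For a fixed colouring, $\xi_m$ strictly increases along $\Gamma_m$.
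- For a fixed word, $\xi_m$ is affine in $\xi_0$, with slope $\prod_j(-\sigma_j/3)$. This slope changes sign at each step of $\Gamma_m$, and is negative at the last word $(-,\dots,-,+)$.

The unique optimal state therefore consists of the last word and the colouring with $\xi_0=0$, which is the target. It is admissible. We start from the first word and the first colouring.

A descent to the optimal state yields a recolouring sequence, by ignoring the signs. Conversely, suppose a recolouring sequence exists. A shortest one has at most $4^v-1=2^m-1$ steps, and each step changes $\xi_0$. If the next step would decrease $\xi_m$, first advance once in $\Gamma_m$. This pivoting is improving, and it makes the step improving too. The list $\Gamma_m$ is long enough for all these advances. Once the target colouring is reached, advance to the last word. This is a descent to the optimal state.

The Simulation Theorem, with $U=12v$, transfers this equivalence to a project of polynomial size in unary. ■

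## 4 Concluding remarks

In the preemptive antichain model, doubling the current makespan always opens a short path to the optimum, although the path is built from the optimum and does not help to find it. With an unrestricted number of resources, no smaller constant factor guarantees any path at all. With one resource, no pivoting rule makes the descent polynomial from every admissible basis.

These lower bounds use chosen initial bases, and they concern searches that move by pivotings. They do not cover the reconstruction and perturbation steps of [3], which replace many columns at once. We leave open the worst-case depth for a fixed number of resources, and whether the bound $Z(B)+Z(B')$ holds without preemption.

## Appendix: Proof of the bounded connexity theorem

**Lemma A.1** *Let $F$ be a set of at most $n+3$ columns of $\mathcal P$ whose antichains form a candidate family. Two feasible bases contained in $F$, of values at most $\Lambda$, are linked by a path of height at most $\Lambda$ with at most $\binom{n+3}{3}$ pivotings.*

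**Proof.** Every feasible basis in $F$ is admissible. Consider the polyhedron of $\mathcal P$ restricted to $F$. From each vertex, a sequence of edges with decreasing $Z$ leads to the optimal face, whose graph is connected. Each bounded edge is realized by a pivoting, and two bases of the same vertex are linked by exchanges that keep its support. So a path of height at most $\Lambda$ exists within $F$. A shortest one visits each of the at most $\binom{n+3}{3}$ bases at most once. ■

**Proof of Theorem 2.1.** Set $\Lambda=Z(B)+Z(B')$, and number the activities so that $(i,j)\in E$ implies $i<j$. We transfer them from $B$ to $B'$ in this order. For a column $a$, let $a-k$ be that column with its entry $k$ set to zero. Zero columns are ignored.

Let $C$ be a feasible basis of the subproject on a set $J$, and let $k\in J$. The columns of $C-k$ have rank $|J|-1$. They support a solution of the subproject on $J\setminus\{k\}$ of value at most $Z(C)$. So they contain a feasible basis of that subproject of value at most $Z(C)$.

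Starting from $C_0=B$ and $C'_n=B'$, we obtain in this way bases

$$C_k\subseteq C_{k-1}-k\ \text{ on }\{k+1,\dots,n\},\qquad C'_{k-1}\subseteq C'_k-k\ \text{ on }\{1,\dots,k-1\}.$$

Then $B_k=C'_k\cup C_k$ is a feasible basis of $\mathcal P$ of value at most $\Lambda$, with $B_0=B$ and $B_n=B'$. It remains to link $B_{k-1}$ to $B_k$.

Form a list of $n+2$ entries, possibly zero or repeated: the $k$ columns $a-k$ with $a\in C'_k$, the $n-k+1$ columns of $C_{k-1}$, and the slack column of $k$. This list contains $B_{k-1}$. We modify one entry at a time. First each $a-k$ with $a\in C'_k$ is replaced by $a$. Then each $a\in C_{k-1}$ is replaced by $a-k$. After $n+1$ modifications, the list contains $B_k$.

Every list has rank $n$, since a modification adds a multiple of the slack column of $k$ to an entry. Give each antichain of a list the duration of the column of $C'_k$ or $C_{k-1}$ from which it comes. The rows other than $k$ are satisfied with the same slack values as in these two bases. One of the two bases is present unmodified, so activity $k$ runs for time at least $p_k$, and its slack column absorbs the excess. Each list thus supports a solution of value at most $\Lambda$, and so contains a feasible basis of value at most $\Lambda$.

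Finally, each antichain of these lists is of one of two kinds:

- a subset of $\{1,\dots,k\}$ contained in an antichain of $B'$;
- a subset of $\{k,\dots,n\}$ contained in an antichain of $B$.

By the numbering, no arc of $\prec$ goes from the second kind to the first. An oriented cycle would therefore stay within one kind, and would give an oriented cycle in $B'$ or in $B$. So all these antichains together form a candidate family.

Two consecutive lists have at most $n+3$ columns between them, and Lemma A.1 applies to their union. Concatenating the resulting paths links $B$ to $B'$ at height at most $\Lambda$, with at most $n(n+1)\binom{n+3}{3}$ pivotings. ■
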